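# Mean field inference in glassy phases: The adaptive TAP free energy at all temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive TAP method of Opper and Winther was derived for models with a single state. We remove this restriction for coupling matrices that are rotated at random within finitely many blocks of variables. At every temperature, the block averaged adaptive TAP equations have an approximate solution whose free energy is asymptotically exact. For one block we also give a rule that selects the correct value: the true free energy is the minimum of the TAP functional under an explicit area condition, which is stronger than the de Almeida–Thouless condition. Both results hold simultaneously for all bounded priors and all fields, even when these depend on the couplings.

---

Inference in a probabilistic model with many hidden variables requires marginal distributions and the normalizing constant by which models are compared. Mean field (MF) methods approximate both through a system of nonlinear equations. For dense couplings of either sign, these equations need the Onsager term of Thouless, Anderson and Palmer (TAP) [1], whose form depends on the ensemble of couplings [2].

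Opper and Winther [3] proposed to compute this term from the given coupling matrix. They checked by the replica method that the resulting free energy is exact for rotation invariant ensembles. Their derivation is heuristic and assumes a single state, and they left glassy systems as an open problem. The restriction matters because a model that does not match its data can be glassy.

For Ising spins with rotation invariant couplings, the free energy [4] and the TAP equations [5] have since been established at high temperature, and the replica symmetric formula is now known for $\|J\|<1/2$ [6]. The limiting free energy at all temperatures, with deterministic fields, is determined in [7]. Closest to our work are the TAP representations that hold at all temperatures. They require Gaussian disorder [8,9] or spherical spins [10].

This letter treats general spectra, general bounded spins and arbitrary fields together, at any temperature. The Onsager coefficients may differ between groups of variables, and no convexity of the interaction between groups is assumed.

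We consider the distributions
$$
\mathsf P(dS)=\frac1Z\exp\Big(\tfrac12S\cdot JS+\theta\cdot S\Big)\rho(dS),\qquad \rho=\prod_{i=1}^N\rho_i, \tag{1}
$$
where the $\rho_i$ are probability laws on $[-1,1]$. The sites form a fixed number $n$ of blocks, of sizes $N_a\ge cN$. A vector $\chi\in\mathbb R^n$ also denotes the diagonal matrix equal to $\chi_a$ on block $a$. We write $\mathrm{Tr}_a$ for the trace over that block, and $J_\chi=\chi^{1/2}J\chi^{1/2}$.

We assume $J=O^TDO$. Here $D$ is a deterministic symmetric matrix with $\|D\|\le b$, and $O$ is block diagonal with independent Haar blocks in $SO(N_a)$. The constant $b$, which contains the inverse temperature, is arbitrary. We exclude outliers:

**(E)** For all $\Lambda\in\mathbb R^n$ and $\chi\in[0,1]^n$, the spectral distribution of $\Lambda-D_\chi$ converges, and its smallest eigenvalue converges to the lower edge of the limit.

For $n=1$ this says that the spectrum of $J$ converges to a law $\pi$, with no outlier above its upper edge $\lambda_+$. By conditioning on $D$, we cover the Sherrington–Kirkpatrick (SK), Hopfield and random orthogonal models. Several blocks cover restricted Boltzmann machines with bi-invariant weights and no outlying singular values. They also cover Gaussian couplings with any block variance profile, where (E) follows from strong convergence [11].

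The Onsager term is computed from the given matrix:
$$
NG(\chi)=\tfrac12\max\big\{\mathrm{Tr}(J_\chi R)+\ln\det R:\ R\succ0,\ \mathrm{Tr}_aR=N_a\text{ for all }a\big\}. \tag{2}
$$
For positive $\chi$, the maximizer is $R=(1+\chi V-J_\chi)^{-1}$, where the multipliers $V=V(\chi)\in\mathbb R^n$ solve
$$
\chi_a=N_a^{-1}\,\mathrm{Tr}_a\,(V+\chi^{-1}-J)^{-1}. \tag{3}
$$
This is the adaptive condition of [3], averaged over each block.

For a product law $P$, let $m_i,M_i$ be its first and second moments, and let $\chi_a$ be the average of $M_i-m_i^2$ over block $a$. Its TAP free energy is
$$
\Phi(P)=\mathrm{KL}(P|\rho)-\theta\cdot m-\tfrac12m\cdot Jm-NG(\chi). \tag{4}
$$
The last term equals $\frac12\ln\det(V+\chi^{-1}-J)-\frac12\mathrm{Tr}\,\chi V+\frac12\ln\det\chi$, as in [3].

We compare product laws by the Wasserstein distance $d(P,P')^2=N^{-1}\sum_iW_2(P_i,P_i')^2$. The product of the marginals of a law $\mu$ is $P_\mu$. A sequence of laws is *pure* if $\sum_{i,j}|\mathrm{Cov}(1_I(S_i),1_{I'}(S_j))|=o(N^2)$ for all dyadic intervals $I,I'$. Our first main result is the following.

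**Theorem 1.** *Almost surely, for every sequence of $\rho$ and $\theta$, possibly depending on $J$, there are $h\in\mathbb R^N$ and $\chi^\circ\in(0,1]^n$ with this property. With $V=V(\chi^\circ)$, the product law*
$$
P_i(dS)\propto\rho_i(dS)\,e^{(h_i+\theta_i)S+V_iS^2/2} \tag{5}
$$
*satisfies*
$$
|h-(J-V)m|^2=o(N),\qquad \chi-\chi^\circ\to0,\qquad \Phi(P)=-\ln Z+o(N). \tag{6}
$$
*Moreover, $d(P,P_\mu)\to0$ for a pure $\mu$ with $\mathrm{KL}(\mu|\mathsf P)=o(N)$.*

One way to express the single state assumption is that all laws with $\mathrm{KL}(\mu|\mathsf P)=o(N)$ have asymptotically the same marginals. In that case (5) gives the marginals of (1).

In a glassy phase we also need a rule to choose among solutions. Let $n=1$, so that $V=2G'$ is the R-transform of the spectrum. Let $I_P(r)=N^{-1}\sum_iI(S_i;\sqrt r\,S_i+z_i)$ be the average mutual information under $P$, with standard Gaussian noise $z_i$. Define
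$$
\Delta(P)=\max_{0\le x\le\chi}\Big[\tfrac12\int_x^\chi u\,dV(u)-I_P\big(V(\chi)-V(x)\big)\Big]\ \ge0 . \tag{7}
$$
We call $\Delta=0$ the *area condition*. It involves only scalar integrals, and it gives our second main result.

**Theorem 2.** *Let $n=1$ and let $\pi$ not be a point mass. Almost surely:*

*(i) The solution in Theorem 1 can be chosen with $\Delta(P)\to0$.*

*(ii) Every sequence of $\rho,\theta$ and product laws $P$ with $\Delta(P)\to0$ satisfies $\Phi(P)\ge-\ln Z-o(N)$.*

*Consequently*
$$
\lim_{\epsilon\downarrow0}\ \limsup_{N\to\infty}\ \sup_{\rho,\theta}\ \frac1N\Big|\ln Z+\inf_{\Delta(P)\le\epsilon}\Phi(P)\Big|=0 . \tag{8}
$$

The proofs select a state that cannot be split further without a loss of free energy. This idea, and the use of many orthogonal replicas to obtain uniform concentration, are due to Subag [9]. The area condition is the counterpart of the generalized Plefka condition of Chen, Panchenko and Subag [8]. We evaluate the selected state by a logarithmic Sobolev inequality for the disorder, so no Parisi formula is needed. For Theorem 2 we add a planting argument [12] and an interpolation in the manner of [13]. Formulas like that of Lemma 3 were predicted in [14].

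We begin with some tools. We absorb $\theta$ into $\rho$. The letters $c,K$ denote positive constants independent of $N$.

The function $V(\chi)$ is bounded. Indeed, $R_{ii}(R^{-1})_{ii}\ge1$ implies $\mathrm{Tr}_aR^{-1}\ge N_a$, hence $V_a\ge-b$. Taking $\mathrm{Tr}_a$ of $R^{-1}R=1$ and of $R^{-1}RJ_\chi=J_\chi$ gives
$$
N_a\chi_aV_a(1+\chi_aV_a)=\mathrm{Tr}_a(J_\chi+J_\chi RJ_\chi)\le KN\chi_a,
$$
hence $V_a\le K$. Since $\partial_aG=N_aV_a/2N$, the function $G$ is Lipschitz. Substituting $C=\chi^{1/2}R\chi^{1/2}$ in (2) shows that $NG+\frac12\ln\det\chi$ is concave. Thus, with $K$ depending on a lower bound for the $\chi_a$,
$$
NG(\chi')\le NG(\chi)+\tfrac12\mathrm{Tr}\,V(\chi)(\chi'-\chi)+KN|\chi'-\chi|^2 . \tag{9}
$$

For any law $\mu$, put $\mathcal G(\mu)=\frac12\mathbb E_\mu S\cdot JS-\mathrm{KL}(\mu|\rho)=\ln Z-\mathrm{KL}(\mu|\mathsf P)$. Then $\mathcal G(\mu)=\mathrm{MF}(P_\mu)+\mathcal C(\mu)$, where
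$$
\mathrm{MF}(P)=\tfrac12m\cdot Jm-\mathrm{KL}(P|\rho),\qquad
\mathcal C(\mu)=\tfrac12\mathrm{Tr}(J\,\mathrm{Cov}\,\mu)-\mathrm{KL}(\mu|P_\mu).
$$
TAP theory replaces $\mathcal C$ by $NG$. For a mixture $\mu=\mathbb E\mu_\omega$ and $\kappa\in[0,1]$, we also define
$$
\mathcal C_\kappa=\tfrac12\mathrm{Tr}(J\,\mathrm{Cov}\,\mu)-\mathbb E\,\mathrm{KL}(\mu_\omega|P_\mu)+\kappa\,\mathbb E|m_\omega-m_\mu|^2,
$$
so that
$$
\mathbb E\big[\mathcal G(\mu_\omega)+\kappa|m_\omega|^2\big]=\mathrm{MF}(P_\mu)+\kappa|m_\mu|^2+\mathcal C_\kappa . \tag{10}
$$

*Transport.* A mixture can be given any marginals $P$ by passing each spin independently through the channel of an optimal coupling. Relative entropies decrease, and the mean square displacement is $Nd(P_\mu,P)^2$. Hence $\mathcal C_\kappa$ drops by at most $K_0Nd(P_\mu,P)$, where $K_0$ depends only on $b$. Purity is preserved if we first round the spins to a fixed, arbitrarily fine dyadic grid.

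*Pinning* [15]. Read the spins to dyadic precision about $1/N$, and reveal them at independent random sites. By the chain rule, at some step before $\sqrt N$ the average conditional mutual information of two spins is $O(N^{-1/2}\ln N)$. So every law splits by conditioning into $e^{o(N)}$ components, which are pure apart from a total weight $o(1)$.

*Functional inequalities* [16]. On a product of groups $SO(N_a)$ with the Frobenius metric, a density $f$ has relative entropy at most $(K/N)\int|\nabla\ln f|^2f$. An $\ell$-Lipschitz function deviates from its mean by $u$ with probability at most $2e^{-cNu^2/\ell^2}$. For a Lebesgue density $\nu$ and a matrix $B\succeq\eta>0$,
$$
\mathrm{KL}\big(\nu|\mathcal N(0,B^{-1})\big)\le(2\eta)^{-1}\,\mathbb E_\nu|\nabla\ln\nu(Y)+BY|^2 . \tag{11}
$$

We now introduce replicas. Given $\epsilon>0$, choose a finite set $\mathcal P$ of finitely supported laws of positive variance, such that every product law is within distance $\epsilon$ of some $\hat P\in\mathcal P^N$. Let $m,\chi$ belong to $\hat P$. Group the sites into classes according to their block and their law $\hat P_i$.

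Take configurations $S^1,\dots,S^k$ whose joint histogram in each class is obtained by rounding its expectation under $\hat P^{\otimes k}$. Let $\mathcal O_k$ be their orbit under even permutations within classes. By Stirling's formula, $\hat P^{\otimes k}(\mathcal O_k)=e^{-o(N)}$. Polar normalization of the vectors $S^l-m$ in each block gives an $N\times k$ matrix $X$, with blocks $X_a$ and columns $X^l$, such that
$$
X_a^TX_a=N_a1_k,\qquad |S^l-m-\chi^{1/2}X^l|=o(\sqrt N).
$$
Define
$$
F_k=\frac1k\ln\operatorname*{avg}_{\mathcal O_k}e^{\frac12\mathrm{Tr}X^TJ_\chi X},\qquad
Q_k=\frac{\|\langle XX^T\rangle\|_F^2}{kN^2},
$$
where $\langle\cdot\rangle$ is the corresponding Gibbs average. Also define
$$
T_{\kappa,k}=\sup\big\{\mathcal C_\kappa-K_0Nd(P_\mu,\hat P):\ \text{mixtures with }\|\mathrm{Cov}\,\mu\|_F\le2N/\sqrt k\big\}.
$$
Expectations of these quantities are always taken at fixed $\hat P$. Error terms $o(N)$ are taken at fixed $\mathcal P$ and $k$, uniformly in $\hat P$.

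Both $F_k$ and $T_{\kappa,k}$ are $KN/\sqrt k$-Lipschitz in $O$, and there are only $|\mathcal P|^N$ choices of $\hat P$. Hence, for any $L$ and all large enough $k$, with probability at least $1-e^{-LN}$,
$$
|F_k-\mathbb EF_k|+|T_{\kappa,k}-\mathbb ET_{\kappa,k}|\le\epsilon N\quad\text{for all }\hat P\in\mathcal P^N. \tag{12}
$$
We use countably many parameter values, so almost surely each instance of (12) holds for large $N$. This event does not involve $\rho$ or $\theta$, which explains the uniformity in our theorems.

**Lemma 1.** *For every $J$ with $\|J\|\le b$ and every pure $\mu$,*
$$
\mathcal C(\mu)-K_0Nd(P_\mu,\hat P)\le F_k+o(N),\qquad F_k\le F_1+o(N), \tag{13}
$$
$$
T_{\kappa,k}\ge F_k+\kappa\,(\min_a\chi_a)\,NQ_k-K_{\mathcal P}Nk^{-1/4}-o(N). \tag{14}
$$

*Proof.* Transport $\mu$ to a pure law with marginals $\hat P$, and draw $k$ independent samples. By Chebyshev's inequality, their histograms are within $o(N)$ of those of $\mathcal O_k$ with probability tending to one. Two orbits with such histograms have representatives that differ at $o(N)$ sites, so their free energies differ by $o(N)$. Apply the Gibbs variational inequality, relative to $\hat P^{\otimes k}$, to the samples conditioned on this event. This gives the first bound. The second holds because $\mathcal O_k$ fills a fraction $e^{-o(N)}$ of the product of its $k$ projections.

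For (14), pin the Gibbs distribution on $\mathcal O_k$, treating the $k$ spins at a site as one. Let $\mu_{\omega,l}$ be the conditional law of $S^l$. With $l$ uniform, these laws form a mixture $\mu$. Since $X^TX=N1_k$, we have $\|\mathrm{Cov}\,\mu\|_F\le2N/\sqrt k$ and $|m_\mu-m|^2\le2N/k$. At a random site the $k$ spins are asymptotically independent samples of $\hat P_i$, so $d(P_\mu,\hat P)\le K_{\mathcal P}k^{-1/4}$.

Superadditivity of relative entropy gives
$$
\mathbb E\,\mathrm{KL}(\mu_{\omega,l}|P_\mu)\le\mathbb E\,\mathrm{KL}(\mu_{\omega,l}|\hat P)\le k^{-1}\mathrm{KL}\big(\langle\cdot\rangle\,\big|\,\mathrm{Unif}(\mathcal O_k)\big)+o(N).
$$
Therefore $\mathcal C_0\ge F_k-KN/k-o(N)$. Finally, let $\bar X$ be the mean of $X$ given $\omega$. By purity,
$$
kN^2Q_k\le\mathbb E\|\bar X\bar X^T\|_F^2+o(N^2)\le N\,\mathbb E\|\bar X\|_F^2+o(N^2).
$$
This bounds the last term of $\mathcal C_\kappa$ from below as required. ∎

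The next lemma is the central step. It shows that small overlaps force the Onsager value.

**Lemma 2.** *We have $\mathbb EF_1\le NG(\chi)+o(N)$. For every $\epsilon'>0$ there is $\zeta>0$, independent of $\mathcal P$ and $k$, such that $\mathbb EQ_k\le\zeta$ implies $\mathbb EF_k\ge N(G(\chi)-\epsilon')-o(N)$.*

*Proof.* For $k=1$, realize $OX$ by normalizing the blocks of a standard Gaussian vector $Y$. The event that all $|Y_a|^2$ are within $\sqrt N$ of $N_a$ is independent of $OX$ and has probability at least $c$. On it, the energy equals $\frac12\mathrm{Tr}\,\chi V-\frac12Y\cdot(\chi V-D_\chi)Y+o(N)$. Gaussian integration and Jensen's inequality give the first claim.

For the second claim, we first show that imposing $R\preceq L$ in (2) changes $G$ arbitrarily little when $L$ is large, uniformly in $\chi$ and large $N$. By duality, twice the constrained value is
$$
\min_{\Lambda\in\mathbb R^n}\big[\mathrm{Tr}\,\Lambda+\mathrm{Tr}\,\phi_L(\Lambda-D_\chi)\big],\qquad \phi_L(x)=\max_{0<r\le L}(\ln r-xr).
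$$
Testing with $R$ equal to $\frac12$ or $2$ on each block shows that the minimizer is bounded uniformly in $L\ge2$.

Fix $\delta>0$. By (E) and compactness, at least $c_\delta N$ eigenvalues of $\Lambda-D_\chi$ lie within $\delta$ of the smallest. If the smallest were below $-\delta$, the optimal $R$ would have $N=\mathrm{Tr}R\ge c_\delta NL$, which is impossible for large $L$. Using $\Lambda+\delta+1/L$ in the unconstrained dual then bounds the change in $G$ by $(\delta+1/L)/2$. We may therefore fix a feasible $R\preceq L$ with
$$
\tfrac12\big(\mathrm{Tr}D_\chi R+\ln\det R\big)\ge N(G-\epsilon'/2). \tag{15}
$$

Draw $O$ from Haar measure, and then $X$ from the Gibbs distribution. By symmetry $X$ is uniform on its orbit, and we may fix it. Put $U=OX$ and $g(U)=\frac12\mathrm{Tr}\,U^TD_\chi U$. The conditional density of $O$ is $e^{g(U)-kF_k}$, so
$$
k\,\mathbb EF_k=\mathbb Eg(U)-\mathrm{KL}(\text{law of }O\,|\,\mathrm{Haar}). \tag{16}
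$$
Differentiation gives $|\nabla kF_k|\le b\|\langle XX^T\rangle\|_F$. Given $U$, the matrix $O$ ranges over a coset of $\prod_aSO(N_a-k)$ and has density proportional to $e^{-kF_k}$. By the logarithmic Sobolev inequality, this conditional law contributes at most $K\zeta kN$ to the entropy in (16).

It remains to treat the law of $U$. Its density is $e^{g}w$, where $w$ is the average of $e^{-kF_k}$ over the coset. Every tangent vector $\dot U$ equals $\Omega U$ for a block diagonal skew matrix with $\|\Omega\|_F\le K|\dot U|/\sqrt N$. The rotations $e^{t\Omega}$ map cosets to cosets, and hence $\mathbb E|\nabla\ln w|^2\le K\zeta kN$.

Lift $U$ to $Y\in\mathbb R^{N\times k}$ by $Y_a=U_a\Gamma_a$, where the $N_a\Gamma_a^2$ are independent $k\times k$ Wishart matrices with $N_a$ degrees of freedom. Then $Y$ has density $e^gw$ relative to the standard Gaussian law. Since $\Gamma_a^{\pm1}\to1$ in all moments, the differential of $Y\mapsto U$ tends to the tangential projection. The Lebesgue density $\nu$ of $Y$ thus satisfies, in mean square,
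$$
\nabla\ln\nu=-\mathbb AY+\nabla\ln w+o(\sqrt N),\qquad(\mathbb AY)_a=Y_a\Lambda_a-(D_\chi Y)_a .
$$
Here $\Lambda_a-1_k$ is the symmetric part of $U_a^T(D_\chi U)_a/N_a$.

To make the $\Lambda_a$ deterministic, add symmetric Gaussian noise of size $N^{-1/4}$ to them. Condition on the noisy values and use these in $\mathbb A$. Since $\nabla\Lambda_a=O(N^{-1/2})$, the last display remains valid for the conditional density, which we again call $\nu$. Conditioning can only increase the expected relative entropy.

Now $\mathbb A=\mathbb A_+-\mathbb A_-$ is a fixed symmetric operator, and $\sigma=\nabla\ln\nu+\mathbb AY$ satisfies $\mathbb E|\sigma|^2\le K\zeta kN+o(N)$. Integration by parts gives
$$
\mathrm{Tr}\,\mathbb A_-+\mathbb E_\nu|\mathbb A_-Y|^2=-\mathbb E_\nu\,\sigma\cdot\mathbb A_-Y,
$$
so both terms on the left are at most $\mathbb E_\nu|\sigma|^2$. Put $B=\mathbb A_++\eta$. By (11), the expected entropy of $\nu$ relative to $\mathcal N(0,B^{-1})$ is at most $K(\zeta/\eta+\eta)kN+o(N)$.

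Changing the reference law to the standard Gaussian adds $\frac12\ln\det B-\frac12\mathbb E_\nu Y\cdot(B-1)Y$. For the first term use
$$
\ln\det B\le\mathrm{Tr}\,B(R\otimes1_k)-kN-k\ln\det R .
$$
For the second use $Y\cdot BY\ge Y\cdot\mathbb AY=\sum_aN_a\mathrm{Tr}\Lambda_a-2g(U)+o(N)$. The multipliers cancel because $\mathrm{Tr}_aR=N_a$. Inserting everything in (16), we obtain
$$
\mathbb EF_k\ge\tfrac12\big(\mathrm{Tr}D_\chi R+\ln\det R\big)-KN(\zeta/\eta+\eta+L\zeta)-o(N).
$$
Take $\eta=\sqrt\zeta$ small and use (15). ∎

Combining (12), (13) and Lemma 2, and letting $\epsilon\to0$, we find that almost surely
$$
\mathcal C(\mu)\le NG(\chi_\mu)+o(N)\quad\text{for every pure sequence }\mu. \tag{17}
$$
Since $L$ in (12) is arbitrary, this also holds if the law of $O$ has density at most $e^{KN}$.

*Proof of Theorem 1.* Fix a small $\kappa>0$. On a fraction $\kappa$ of each block, replace $\rho_i$ by the uniform law on $\pm1$. Changing $\kappa N$ spins changes the energy by $O(\sqrt\kappa N)$, so the same bound holds for $\ln Z$.

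By upper semicontinuity, $\mathcal G(\mu)+\kappa(|m_\mu|^2+|M_\mu|^2)$ has a maximizer $\mu^*$. Linearize the convex term at $\mu^*$. This shows that $\mu^*$ is the Gibbs distribution with $\rho_i$ tilted by $e^{2\kappa(m_i^*S+M_i^*S^2)}$, and that
$$
\mathrm{KL}(\mu'|\mu^*)\ge\kappa\big(|m'-m^*|^2+|M'-M^*|^2\big)\quad\text{for all }\mu'. \tag{18}
$$
Let $\mu$ be a pure pinned component of $\mu^*$ with weight $e^{-o(N)}$. It maximizes the same functional up to $o(N)$. The squared local fields sum to at most $KN$, so the $\pm1$ spins ensure that all block variances of $\mu$ exceed some $c_\kappa>0$.

Choose $\hat P$ within $\epsilon$ of $P_\mu$. By (10), Jensen's inequality for $|M|^2$, and maximality, no mixture with marginals $P_\mu$ has $\mathcal C_\kappa>\mathcal C(\mu)+o(N)$. Transport gives $T_{\kappa,k}\le\mathcal C(\mu)+K_0\epsilon N+o(N)$. By (12)–(14), for small $\epsilon$, then large $k$, then large $N$,
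$$
\mathbb EF_k+\tfrac12\kappa c_\kappa N\,\mathbb EQ_k-K\epsilon N\ \le\ \mathcal C(\mu)\ \le\ \mathbb EF_k+K\epsilon N. \tag{19}
$$
Thus $\mathbb EQ_k$ vanishes with $\epsilon$. Lemma 2 and (17) yield
$$
\mathcal C(\mu)=NG(\chi_\mu)+o(N). \tag{20}
$$

We next derive the TAP equations. The law $\mu$ is itself of the form (1), for a product law $\rho^*$ that includes the tilt and the pinning. Let $Z^*$ and $\Phi^*$ refer to $\rho^*$. Then (20) says that $\Phi^*(P_\mu)=-\ln Z^*+o(N)$. Put $\chi^\circ=\chi_\mu$ and $h=(J-V)m_\mu$, and let $\tilde P$ be given by (5) with $\rho^*$ in place of $\rho$.

For a pure $\mu'\ll\mu$, (17) gives $\ln Z^*-\mathrm{KL}(\mu'|\mu)\le-\Phi^*(P_{\mu'})+o(N)$. Expand the right side around $P_\mu$ by (9), and bound the quadratic remainder by (18). The result is
$$
\mathrm{KL}(P_{\mu'}|\tilde P)-\mathrm{KL}(P_\mu|\tilde P)\le K_\kappa\mathrm{KL}(\mu'|\mu)+o(N).
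$$
Pinning and convexity extend this to all $\mu'\ll\mu$.

Let $f_i=d(P_\mu)_i/d\tilde P_i$ and $\varphi=\sum_i\ln f_i(S_i)$. The left side is at least $\mathbb E_{\mu'}\varphi-\mathbb E_\mu\varphi$. Optimizing over $\mu'$, with $\gamma=1/K_\kappa$, gives
$$
\ln\mathbb E_\mu e^{\gamma(\varphi-\mathbb E_\mu\varphi)}=o(N). \tag{21}
$$
As in [17], condition on the field $y=(J+b)S+(J+b)^{1/2}z$, with $z$ standard Gaussian. The spins become independent, with laws $\nu_i\propto\rho_i^*e^{y_iS-bS^2/2}$. By Jensen's inequality, the left side of (21) is at least $\mathbb E\sum_i\mathrm{KL}(\nu_i|\nu_i')$, where $\nu_i'\propto f_i^\gamma\nu_i$.

We have $|\ln d\nu_i/d\tilde P_i|\le K(1+|y_i|+|h_i|)$ and $\mathbb E|y|^2+|h|^2\le KN$. By Pinsker's inequality, at a random site the ratio of $f_i$ to a suitable constant therefore tends to one in $\tilde P_i$-probability. The same bounds and convexity give
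$$
\sum_i\int f_i\ln^2(e+f_i)\,d\tilde P_i\le KN,
$$
so $f_i$ and $f_i\ln f_i$ are uniformly integrable. Since $f_i$ has mean one, it tends to one, and $\mathrm{KL}(P_\mu|\tilde P)=o(N)$.

Thus $\tilde P$ satisfies (6) for $\rho^*$. Returning to the original $\rho$ in (5) changes each normalized quantity by $O(\sqrt\kappa)+o(1)$. In $\mu$, resample the modified and pinned sites independently from the original $\rho_i$. This gives a pure law whose entropy relative to $\mathsf P$ is $O(\sqrt\kappa N)$. Letting $\kappa\to0$ slowly completes the proof. ∎

We turn to the selection rule, and take $n=1$ and $D$ diagonal. Here $z=V(\chi)+1/\chi$ inverts the Stieltjes transform of the spectrum. In the limit it solves $\int\pi(d\lambda)/(z-\lambda)=\chi$, or equals $\lambda_+$ if there is no solution.

For small $\eta>0$, let $D_0=\min(D,\lambda_+-\eta)$ and $J_0=O^TD_0O$. Let $V_0,G_0,\Delta_0$ belong to the limiting spectrum $\pi_0$ of $D_0$. It has an atom at its upper edge, so $V_0$ is smooth on $[0,1]$. Monotonicity in the eigenvalues gives $0\le V-V_0\le\eta$. The same comparison shows that the finite $N$ functions converge uniformly, so we work with their limits.

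We need three facts.

1. *$V_0$ is nondecreasing and $xV_0(x)$ is convex.* The first follows from $V_0'=x^{-2}-1/\int(z-\lambda)^{-2}d\pi_0$ and Cauchy–Schwarz. The derivative of $xV_0$ is the mean of $\lambda$ under the weight $(z-\lambda)^{-2}d\pi_0$, which increases as $z$ decreases.

2. *$V-V_0$ is strictly increasing.* Where $z=\lambda_+$, we have $V'=x^{-2}>V_0'$. Elsewhere compare $(z-\lambda)^{-1}$ with $(z_0-\min(\lambda,\lambda_+-\eta))^{-1}$. Both increase in $\lambda$ and have $\pi$-mean $x$. Their difference is nonzero and changes sign once, from negative to positive. So the first has a strictly larger second moment, and $V'>V_0'$.

3. *$\Delta$ is uniformly continuous in $P$, and $\Delta_0\to\Delta$ uniformly as $\eta\to0$.* This follows from $0\le I_P'\le\frac12$ and the bound $|I_P(r)-I_{P'}(r)|\le Kd(P,P')$ for bounded $r$ [18].

Constants may now depend on $\eta$. Write $\tau=\mathrm{Tr}/N$, and for $s\in[0,1]$ put $A=A_s=1+sV_0(s)-sD_0$. Then $\tau(A^{-1})\to1$, and the atom ensures $c\preceq A\preceq K$. Differentiation in $s$ shows that $2G_0(s)=sV_0(s)-\tau(\ln A)+o(1)$.

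A Gaussian vector with covariance $A^{-1}$, rescaled to length $\sqrt N$, has the following density on the sphere:
$$
p(\xi)=(\det A)^{1/2}\Big(\frac{\xi\cdot A\xi}N\Big)^{-N/2}\ge e^{\frac s2\xi\cdot D_0\xi-NG_0(s)-o(N)}. \tag{22}
$$
The inequality is $-\ln x\ge1-x$. For $\xi\sim p$, the logarithms of the two sides differ by $o(N)$ in mean.

Now take any finite orbit of a subgroup of $SO(N)$ on this sphere. In the *planted model*, $X$ is uniform on the orbit, $O$ has density $p(OX)$, and $y_t=tX+\beta_t$ for a Brownian motion $\beta$. The observations $(O,y_t)$ have density
$$
Z_t=\operatorname*{avg}_x\,p(Ox)\,e^{y_t\cdot x-tN/2}
$$
relative to pure noise. Put $f(s,t)=N^{-1}\mathbb E\ln Z_t\ge0$, $\psi(t)=f(0,t)$, and $\psi^*(q)=\sup_{t\ge0}[tq/2-\psi(t)]$. For $q\in[0,1]$ and $v=1-q$, define
$$
W_0(s,q)=G_0(sv)-G_0(s)+sqG_0'(s).
$$

**Lemma 3.** *Uniformly in the orbit, in $s$, and in bounded $t$,*
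$$
f(s,0)\ge\max_q\big[\psi(2\partial_qW_0)+W_0-q\,\partial_qW_0\big]-o(1), \tag{23}
$$
$$
f(s,t)\le\sup_q\big[tq/2+W_0-\psi^*(q)\big]+o(1). \tag{24}
$$
*Moreover, $|\ln Z_t-Nf|>\epsilon N$ has probability at most $4e^{-c\epsilon^2N}$.*

*Proof.* By symmetry we may fix $X$. Compose a Haar matrix $O'$ with the planar rotation taking $O'X$ to the direction of $A^{-1/2}O'X$. The result has the planted law. It is a Lipschitz function of $O'$ because the angle is acute. Haar and Gaussian concentration give the last assertion.

Let $u$ be the posterior mean of $OX$, let $\Sigma$ be its posterior covariance, and put $q_t=|u|^2/N$. We use the martingale structure of stochastic localization [19]. By Itô's formula, $d\ln Z_t$ is $\frac12Nq_t\,dt$ plus a martingale with quadratic variation at most $N\,dt$. Thus $2\partial_tf=\mathbb Eq_t$, which is nondecreasing in $t$.

Set $\delta=N^{-1/4}$ and $\iota(t)=\mathbb E(q_{t+\delta}-q_t)$, so that $\int\iota\,dt\le\delta$. We write $\approx$ for equality up to an $L^1$ error that vanishes uniformly as $N\to\infty$ and $\iota\to0$.

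Since $u$ is a martingale, $\mathbb E|q_{t'}-q_t|\le2\sqrt\iota$ for $t'\in[t,t+\delta]$. Concentration of $\ln Z_{t+\delta}-\ln Z_t$ then gives $q_t\approx\mathbb Eq_t$. Linear estimation along the top eigenvector of $\Sigma$ reduces the squared error by at least $\|\Sigma\|-1/\delta$ in time $\delta$. Hence $\|\Sigma\|/N\approx0$.

Let $\xi^1,\xi^2,\xi^3$ be posterior samples of $OX$. Each has marginal law $p$. Put $e=(\xi^1-\xi^2)/\sqrt2$. For a bounded function $\varphi$ of $D_0$, let $\sigma(\varphi)=e\cdot\varphi e/N$ and $r(\varphi)=u\cdot\varphi u/N$. The bound on $\Sigma$ implies
$$
\sigma(\varphi)\approx\tau(\varphi A^{-1})-r(\varphi),\qquad
\frac{e\cdot\varphi\xi^1}N\approx-\frac{e\cdot\varphi\xi^2}N\approx\frac{\sigma(\varphi)}{\sqrt2},\qquad
\frac{e\cdot\varphi\xi^3}N\approx0 .
$$
Define
$$
\Theta=\tau(\varphi)\sigma(1)-\sigma(\varphi)+\sigma(A)\sigma(\varphi)-\sigma(A\varphi)\sigma(1),\qquad\Omega=\varphi ee^T-ee^T\varphi .
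$$
Hold $y_t$ and the unrotated samples fixed, and integrate by parts on $SO(N)$ along the vector field $\Theta\,\Omega O$. The weight is $p(\xi^1)p(\xi^2)/Z_t$. Three terms arise:

- The divergence of $\Omega O$ is $N^2[\tau(\varphi)\sigma(1)-\sigma(\varphi)]$.
- The logarithmic derivative of the weight along $\Omega O$, divided by $N^2$, is $\approx\sigma(A)\sigma(\varphi)-\sigma(A\varphi)\sigma(1)$.
- The derivative of $\Theta$ along $\Omega O$ is $O(N)$.

Therefore $\mathbb E\Theta^2\approx0$. With $v=1-q_t$ and $\tilde A=r(A)+vA$, this reads $\sigma(\varphi\tilde A)\approx v\tau(\varphi)$. As $c\preceq\tilde A\preceq K$, a finite net for the two random coefficients lets us deduce $\sigma(\varphi)\approx v\tau(\varphi\tilde A^{-1})$.

The matrices $\tilde A$ and $A_{sv}$ differ by a scalar. Taking $\varphi=1$ shows that $v$ times this scalar is $\approx0$. Hence
$$
r(\varphi)\approx\tau(\varphi A^{-1})-v\,\tau(\varphi A_{sv}^{-1}). \tag{25}
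$$

To differentiate in $s$, rotate $O$ with generator $(B\xi\xi^T-\xi\xi^TB)/N$, where $\xi=OX$ and
$$
B=\partial_s\ln A^{-1/2}=\frac{(1-s^2V_0'(s))A^{-1}-1}{2s}.
$$
This matrix is bounded, and the flow carries the planted laws into one another. The explicit derivative $\partial_s\ln p$ has mean zero. Since $\xi$ is itself a posterior sample, we get $\partial_sf\approx\mathbb E[r(A)r(B)-r(AB)r(1)]$.

By (25), $r(A)\approx\alpha:=q+sv(V_0(sv)-V_0(s))$ and $r(A)r(A^{-1})\approx\alpha\,\tau(A^{-2})-vq$, with $q=q_t$. Also $\tau(A^{-2})\to1/(1-s^2V_0'(s))$. Substituting (25) in the expression for $\partial_sf$ therefore gives
$$
\partial_sf\approx H(s,2\partial_tf),\qquad H=\partial_sW_0=\tfrac12\big[v(V_0(sv)-V_0(s))+sqV_0'(s)\big]. \tag{26}
$$
By fact 1, $H$ is convex and nondecreasing in $q$.

Let $\bar f$ be the average of $f$ over $[t,t+\delta]$. It satisfies (26) with an error whose integral over bounded $t$-intervals vanishes. Follow $\bar f$ backward in $s$ along $dt/ds=-2\partial_qH(s,\hat q_s)$, where either $\hat q_s$ is constant or $\hat q_s=2\partial_t\bar f$. In both cases the backward flow stays in $t\ge0$ and does not contract distances, by convexity of $H$ and $\bar f$. The integrated error thus vanishes after averaging the endpoint over a short interval. This averaging is harmless because $f$ is Lipschitz in $t$.

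For constant $\hat q$, convexity of $H$ gives (23). For the second choice,
$$
f(s,t)=\psi\Big(t+2\int_0^s\partial_qH\Big)+\int_0^s(H-\hat q\,\partial_qH)+o(1).
$$
Write $\psi$ as the Legendre transform of $\psi^*$, and use $H(\hat q)+(q-\hat q)\partial_qH(\hat q)\le H(q)$. This gives (24). ∎

*Proof of Theorem 2.* Apply Lemma 3 to the normalized orbit $\mathcal O_1$ of $\hat P$, with $s=\chi$. The uniform law on $\mathcal O_1$ has entropy $o(N)$ relative to $\hat P$ and asymptotically the same marginals. By data processing, $\psi(t)=t/2-I_{\hat P}(t/\chi)+o(1)$. The bracket in (23) is therefore the bracket in (7), for $V_0$ and at $x=\chi v$, up to $o(1)$. So $f(\chi,0)\ge\Delta_0(\hat P)-o(1)$.

(i) Under Haar measure $\mathbb EZ_0=1$, while planted concentration gives
$$
\mathbb E\big[Z_0;\ Z_0\le e^{N\Delta_0/2}\big]\le e^{-cN\Delta_0^2+o(N)}.
$$
Apply Markov's inequality to both expectations. Since $|\ln Z_0|\le KN$, we get $\mathbb E\ln Z_0\le-cN\Delta_0^2+o(N)$ with a smaller $c$. By (22), the model with couplings $J_0$ obeys
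$$
\mathbb EF_1\le N\big(G_0(\chi)-c\,\Delta_0(\hat P)^2\big)+o(N), \tag{27}
$$
where $c$ does not depend on $\mathcal P$.

Now run the proof of Theorem 1 for $J_0$. Equations (13), (19), (20) and (27) force $\Delta_0(P_\mu)\to0$. Replacing $J_0,V_0$ by $J,V$ causes errors that vanish with $\eta$. Letting $\kappa$ and $\eta$ tend to zero slowly proves (i).

(ii) Define $W$ from $G$ as $W_0$ was defined from $G_0$. Evaluating the supremum in $\psi^*$ at $t=2\partial_qW$ gives $\psi^*\ge W-\Delta(\hat P)-o(1)$. By (24),
$$
f(\chi,t)\le\Delta(\hat P)+\max_q\big[tq/2-(W-W_0)(\chi,q)\big]+o(1).
$$
By fact 2, the continuous function $W-W_0$ is positive whenever $\chi q>0$. Hence $\chi$ times the maximum is $o(t)$ as $t\downarrow0$, uniformly in $\chi$.

In the planted model, pin the posterior of $S$ given $O$, and call its components $\mu_\omega$. The information in $y_t$ about $X$, given $O$ and $\omega$, is at least $N[t/2-f(\chi,t)]-o(N)$. It is also at most $t/2$ times the expected total posterior variance of $X$. Therefore
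$$
\vartheta:=N^{-1}\mathbb E|m_\omega-m|^2\le2\chi f(\chi,t)/t+o(1).
$$
Choosing $t$ first, we see that $\vartheta$ is arbitrarily small once $\Delta(\hat P)$ is small enough. The threshold does not depend on $\mathcal P$.

Evaluate $\mathcal C$ and $T_{0,k}$ at $J_0$. We have $\mathbb E\,\mathrm{KL}(\mu_\omega|\hat P)\le\mathbb E\ln p(OX)+o(N)$. The near equality in (22) then gives
$$
\mathbb E\big[\mathcal C(\mu_\omega)-\mathrm{KL}(P_{\mu_\omega}|\hat P)\big]\ge N(G_0(\chi)-K\vartheta)-o(N).
$$
The planted law of $O$ has density at most $e^{KN}$, so (17) applies to it. Since $|S-m|$ is constant on the orbit, $\chi_\omega=\chi-|m_\omega-m|^2/N+o(1)$. It follows that $\mathbb E\,\mathcal C(\mu_\omega)\le N(G_0(\chi)+K\vartheta)+o(N)$.

Comparing the two bounds and using Pinsker's inequality gives $\mathbb E\,d(P_{\mu_\omega},\hat P)\le K\vartheta^{1/4}+o(1)$. Pure components are allowed in the supremum defining $T_{0,k}$. Its planted mean is thus at least $N(G_0(\chi)-K\vartheta^{1/4})-o(N)$. By (12), the same holds up to $2\epsilon N$ for its Haar mean and for its value at the actual matrix, simultaneously for all such $\hat P$.

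Given $P$ with $\Delta(P)\to0$, choose $\hat P$ within $\epsilon$ of it. Transport a nearly optimal mixture to the marginals $P$, and apply (10) with $\kappa=0$ and $\mathcal G\le\ln Z$. Letting $\epsilon\to0$ and then $\eta\to0$ gives $\ln Z\ge\mathrm{MF}(P)+NG(\chi)-o(N)$, which is (ii). Equation (8) follows by applying (i) and (ii) to worst case sequences. ∎

As a check, we compare the area condition with the stability criterion of [3]. Near $x=\chi$, the bracket in (7) is, to leading order,
$$
-\tfrac14V'(\chi)(\chi-x)^2\Big[1-2G''(\chi)\,\frac1N\sum_i(M_i-m_i^2)^2\Big].
$$
So $\Delta=0$ implies the weak form of the de Almeida–Thouless (AT) condition.

The AT condition cannot replace it in (8). Take the random orthogonal model [20], with symmetric Ising spins, no field, and eigenvalues $\pm\beta$ in equal proportions. The solution $m=0$ is AT stable for every $\beta$, because $V'(1)<1$. However, the bracket in (7) at $x=0$ exceeds $\frac14\ln\beta-\ln2$. The whole cube is an orbit, so the proof of (27) applies to it. For $\beta>16$, this stable solution therefore gives a wrong free energy.

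A second example is the linear Ising perceptron simulated in [3]. For an $N$-row input matrix $x$, labels $y$ and assumed noise variance $\sigma^2$, it has $J=-xx^T/\sigma^2$ and $\theta=xy/\sigma^2$. For rotation invariant inputs satisfying our assumptions, (8) gives the evidence for all label vectors at once. No teacher is assumed, and the prior and noise level may both be wrong.

Three questions remain open. For several blocks we have shown that an exact solution exists, but we have not proved an explicit rule that selects it. We have also not treated non-Gaussian likelihoods, which enter [3] through complex variables. Finally, our results do not give an efficient way to find the minimizer in (8).
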